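\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathcal R}
\newcommand{\nR}{\nabla\mathcal R}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Fb}{\mathbb F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\fD}{\mathfrak D}
\newcommand{\fF}{\mathfrak F}
\newcommand{\Sweep}{\mathrm{Sweep}}
\newcommand{\Step}{\mathrm{Step}}

\title{The complexity exponent of Armijo gradient descent\\ on analytic functions is $1/3$}
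\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armijo-like gradient descent is known to find an $\epsilon$-stationary point of a radially unbounded analytic function in $\mathcal O(\epsilon^{-1})$ iterations, and this rate has been proposed as optimal. We give a deterministic choice of trial steps, free of tuning, which needs only $o(\epsilon^{-1/3})$ evaluations. There is no momentum and no perturbation: every iteration is a positive gradient step satisfying the Armijo condition. For the {\L}ojasiewicz exponent $\rho$ the complexity is $\epsilon^{-(4/3-1/\rho)_+-o(1)}$, and it is $\epsilon^{-1/3-o(1)}$ on every radially unbounded $C^\infty$ function. Polynomials in two variables give matching lower bounds for all Armijo step rules that do not increase the objective at the midpoint of a step. The results hold for each fixed function as $\epsilon\to0$.
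\end{abstract}

\section{Introduction}

Training a neural network leads to a non-convex problem
\[
\min_{\theta\in\Rb^N}\R(\theta),
\]
for which a realistic goal is a point with $\|\nR(\theta)\|\le\epsilon$. With analytic activations and weight decay, the usual objectives are analytic and radially unbounded. For an initial point $\theta_0$ we write
\[
\cS=\{\theta:\R(\theta)\le\R(\theta_0)\},\qquad \Delta=\R(\theta_0)-\inf\R .
\]

\paragraph{Armijo-like algorithms}
Fix $\lambda\in(0,1)$. We study gradient descent (GD), $\theta_{n+1}=\theta_n-\eta_n\nR(\theta_n)$, with time steps $\eta_n>0$ that satisfy the Armijo condition \cite{armijo}:
\begin{equation}\label{armijo}
\R(\theta_{n+1})-\R(\theta_n)\le-\lambda\eta_n\|\nR(\theta_n)\|^2 .
\end{equation}

\begin{definition}
Such a sequence is a \emph{regular Armijo sequence} if, in addition, $\R\big(\tfrac12(\theta_n+\theta_{n+1})\big)\le\R(\theta_n)$ for all $n$.
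\end{definition}

Regularity holds in particular when \eqref{armijo} is also true for all shorter steps. Our question is how fast these sequences can be when the steps are well chosen.

\paragraph{Complexity bounds for analytic functions}
Let $\R$ be analytic and radially unbounded. It has finitely many critical values on $\cS$. If $\tilde\R(\theta)$ denotes the distance from $\R(\theta)$ to these values, the {\L}ojasiewicz inequality \cite{loj} and compactness give $c>0$ and $\rho\in[\frac12,1)$ such that
\begin{equation}\label{loj}
\|\nR(\theta)\|\ge c\,\tilde\R(\theta)^{\rho}\qquad(\theta\in\cS).
\end{equation}
Our starting point is the following result of Bensaid. Josz \cite{josz} had obtained the same rate for sufficiently small steps.

\begin{theorem}[\cite{bensaid}]
On a radially unbounded analytic function, the explicit-implicit Armijo algorithm satisfies $\min_{k<n}\|\nR(\theta_k)\|=o(n^{-1})$.
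\end{theorem}

It is argued in \cite{bensaid} that the corresponding complexity $\epsilon^{-1}$ is optimal for analytic functions. The argument uses Nesterov's quadratic, whose dimension grows with $1/\epsilon$. The lower bounds of \cite{masiha} under {\L}ojasiewicz-type conditions also use growing dimensions. The theorem above concerns one fixed function, and these arguments leave its optimality open.

\paragraph{Acceleration and long steps}
Under \eqref{loj}, a decrease of order $\|\nR\|^q$ per iteration leads to the complexity exponent $(q-1/\rho)_+$. The classical analysis of GD has $q=2$. Recent step rules \cite{hejiang,liu} give GD the dimension-free complexity $\epsilon^{-7/4}$ when the Hessian is Lipschitz, which corresponds to $q=7/4$. Momentum with negative curvature steps corresponds to $q=5/3$ \cite{carmon}, the cubic Newton method to $q=3/2$ \cite{np}, and third-order tensor methods to $q=4/3$ \cite{birgin}.

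For special degenerate problems, long gradient steps achieve more. Davis, Drusvyatskiy and Jiang \cite{ddj} alternate short steps with Polyak steps. They obtain local, nearly linear convergence under fourth-order growth, when the Hessian has constant rank on the set of minimizers; see also \cite{dd}. Their method uses the optimal value and is not monotone.

\medskip
We show that, in any fixed dimension, regular Armijo steps attain the value $q=4/3$ of third-order methods and cannot do better.
\begin{itemize}
\item In Section \ref{sec:smooth} we introduce the nested Armijo algorithm and prove that it has complexity $\epsilon^{-1/3-o(1)}$ on every radially unbounded $C^\infty$ function.
\item In Section \ref{sec:analytic} we obtain the exponent $(4/3-1/\rho)_+$ for analytic functions. For $\rho=1-1/p$ with $p\ge6$ even, we prove that no regular Armijo sequence improves on it, even if its steps are chosen with full knowledge of $\R$.
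\end{itemize}

Recursive schedules of long and short steps have been used for stiff equations \cite{gear} and for separable multiscale objectives \cite{kelner}. Estimating curvature from gradient differences is also familiar \cite{mm}. The difficulty here is that, over a step of length $\epsilon^{1/3}$, the Hessian can change by far more than the eigenvalues that matter. We therefore make no use of its spectrum. We use instead the principle that a tame object is almost translation invariant near a generic point, which underlies the stratifications of \cite{halupczok}. We implement it with coefficientwise derivations of power series fields, a standard construction in valued differential algebra \cite{scanlon}.

\section{Armijo for smooth functions}\label{sec:smooth}

In this section $\R$ is $C^\infty$ and radially unbounded. At a point $\theta$ we write
\[
g=\nR(\theta),\qquad H=\nabla^2\R(\theta),\qquad T=\nabla^3\R(\theta),\qquad Q=g\cdot Hg .
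\]

\subsection{The nested Armijo algorithm}

With $g^{(i)}=\nR(\theta-ig)$, define
\[
\kappa(\theta)=\|g^{(1)}-g\|+\big|g\cdot(g^{(2)}-2g^{(1)}+g)\big|^{1/2}+\|g\|^{5/3}.
\]
This quantity measures the acceleration of the gradient flow at $\theta$. For $\epsilon\in(0,1)$, an integer $K\ge2$ and $0\le j\le N$, set
\[
d=\Big\lceil\frac{9\log(1/\epsilon)}{\log K}\Big\rceil,\quad M=\lfloor K^{1/(2d)}\rfloor,\quad
\gamma_j=K^{3j+6},\quad n_j=K^{(3N+6)4^{N-j}} .
\]
Thus $n_j\ge\gamma_j\ge K^6$. Let $\cT$ be the set of powers of $2$ in $[\epsilon^2,1/\epsilon]$.

\begin{algorithm}[ht]
\caption{Nested Armijo. The whole run stops as soon as $\|g\|\le\epsilon$.}\label{algo}
\begin{algorithmic}[1]
\Procedure{Step}{$\Theta$}
\State $\eta\gets\min\{(\Theta/\kappa^2)^{1/3},\ \|g\|/(K\kappa)\}$
\State halve $\eta$ until \eqref{armijo} holds, then set $\theta\gets\theta-\eta g$
\EndProcedure
\Procedure{Sweep}{$j,B$}
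\State \textbf{if} $j=N$ \textbf{then return}
\State \textbf{if} $B\le\epsilon^9$ \textbf{then} $\Step(B/\gamma_j)$ and \textbf{return}
\State $B'\gets KB/n_{j+1}^2$
\For{$M$ \emph{cycles}}
\State $\Sweep(j,B/K)$
\For{each $\bar\kappa\in\cT$}
\For{$n_{j+1}^2$ \emph{rounds}}
\State $\Sweep(j+1,B')$, abandoned as soon as $\kappa(\theta)\le\bar\kappa$
\State $\Step(B'/\gamma_{j+1})$
\EndFor
\EndFor
\EndFor
\EndProcedure
\For{$m=1,2,\dots$}
\For{each of the first $m$ powers of two $K\ge2+\log(1/\epsilon)$}
\State call $\Sweep(0,1)$ repeatedly, and interrupt after $2^m$ steps in total
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

If several nested calls are to be abandoned at the same point, the outermost of them is abandoned. A call that runs to its end is \emph{complete}. For a string $\pi$ of consecutive steps and a vector $V$, we define the duration, the defect and the action by
\[
t(\pi)=\sum\eta_i,\qquad \cD(\pi)=\sum\kappa_i^2\eta_i^3,\qquad \cA_V(\pi)=\sum\eta_i\|g_i-V\|^2 .
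\]

\begin{lemma}\label{lem:basic}
Fix $\delta>0$. There is $C$ such that the following holds for all small $\epsilon$.
\begin{enumerate}
\item On $\cS$, the quantities $\kappa$ and $\|Hg\|+|T[g,g,g]|^{1/2}+\|g\|^{5/3}$ agree up to the factor $C$.
\item If $\eta$ is a trial step and $0\le s\le\eta$, then the step $s$ satisfies \eqref{armijo}, and
\begin{equation}\label{taylor}
\big|\R(\theta-sg)-\R(\theta)+s\|g\|^2-\tfrac12s^2Q\big|\le C\kappa^2s^3 .
\end{equation}
So no halving occurs, and the iterates form a regular Armijo sequence.
\item If $K\ge\epsilon^{-\delta}$ and $B\le1$, then $\Sweep(j,B)$ makes at most $n_j$ steps and has defect at most $B/\gamma_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $g^{(1)}-g=-Hg+\mathcal O(\|g\|^2)$ and $g\cdot(g^{(2)}-2g^{(1)}+g)=T[g,g,g]+\mathcal O(\|g\|^4)$. Moreover $\|g\|^2=\mathcal O(\|g\|^{5/3})$ on the compact set $\cS$.

2. The step has length at most $\|g\|^{1/3}$, and $\eta\|g\|^4\le\|g\|^5/\kappa\le\kappa^2$. Taylor's formula then gives \eqref{taylor}. Both $s|Q|$ and $\kappa^2s^2$ are $\mathcal O(\|g\|^2/K)$, and $K\ge\log(1/\epsilon)$. This gives \eqref{armijo}.

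3. We use induction. The recursion in $B$ has depth at most $d\le\lceil9/\delta\rceil$, and $M^d\le\sqrt K$. The number of steps is therefore at most
\[
M^d\big(1+d|\cT|n_{j+1}^2(n_{j+1}+1)\big)\le Kn_{j+1}^3\le n_j .
\]
Since $\Step(\Theta)$ has defect at most $\Theta$, the total defect is at most
\[
M\Big(\frac{B}{K\gamma_j}+\frac{2|\cT|KB}{\gamma_{j+1}}\Big)
=\frac B{\gamma_j}\Big(\frac MK+\frac{2M|\cT|}{K^2}\Big)\le\frac B{\gamma_j}.\qedhere
\]
\end{proof}

The next four subsections prove the following estimate.

\begin{proposition}\label{prop}
Let $0<\delta<4^{-N}/(3N+6)$, and let $\epsilon$ be small enough. Let $K\in[\epsilon^{-\delta},2\epsilon^{-\delta}]$ and $\mu\in[\epsilon,1]$. Every complete call $\Sweep(0,1)$ that starts in $\cS$, and along which $\|g\|\ge\mu$, satisfies
\[
\sum\eta_i\|g_i\|^2>\frac{\mu^{4/3}}{Kn_0}.
\]
\end{proposition}

The idea is as follows. At a typical point of a long and slow descent, $\R$ is almost affine in some direction. After subtracting the drift in this direction, one is left with a descent problem in one dimension fewer. The index $j$ counts the directions removed. When $j=N$ nothing is left, so $\kappa$ is small and a long step is taken. These directions appear only in the analysis.

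\subsection{Asymptotic numbers and derivations}

Suppose that Proposition \ref{prop} fails for some $\delta$. Take a sequence of counterexamples with $\epsilon\to0$, and regard it as a single object over a non-principal ultrapower ${}^*\Rb$ of $\Rb$. Then $\epsilon$ is a positive infinitesimal and $d$ is an ordinary integer. The iterates form an internal finite family, that is, one given by a sequence of finite families.

For numbers, and for vectors through their norms, write
\[
x\preceq y\ \text{ if }|x|\le\epsilon^{-s}|y|\text{ for all real }s>0,\qquad
x\prec y\ \text{ if }|x|\le\epsilon^{s}|y|\text{ for some real }s>0 .
\]
Write $x\asymp y$ if $x\preceq y\preceq x$. \emph{Until the end of Subsection \ref{sub:sweep}, $O(y)$ and $o(y)$ denote quantities that are $\preceq y$ and $\prec y$.} We have $K\succ1$, $M\succ1$ and $\log(1/\epsilon)\asymp1$. Such estimates can be summed over an internal finite family, because the worst ratio is attained.

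Let $B_0$ be the largest power of $1/K$ not exceeding $\mu^{4/3}/n_0$. Since $n_0\le1/\epsilon$, we have $B_0>\epsilon^9$. So our counterexample begins with a complete call $\Pi=\Sweep(0,B_0)$, and
\begin{equation}\label{contra}
\cA_0(\Pi)\le B_0 .
\end{equation}
The length of $\Pi$ is at most $B_0/\mu\prec1$. Let $\bar\theta$ be its first point. From now on a \emph{point} is a point of the polygonal line $\Pi$. A \emph{path} is a string of consecutive steps of $\Pi$, the last of which may be shortened.

Robinson's field of asymptotic numbers is
\[
\Fb=\{x\in{}^*\Rb:|x|\le\epsilon^{-n}\text{ for some }n\in\mathbb N\}\big/\{x:|x|\le\epsilon^{n}\text{ for all }n\in\mathbb N\},
\]
with the valuation given by the standard part of $\log_\epsilon|x|$. We use the following known fact \cite{lux,kap,tw}.

\begin{quote}
The field $\Fb$ is real closed. As a valued field, it is isomorphic to the field of Hahn series $\sum_{s\in\Rb}c_sX^s$ with well-ordered support and coefficients in its residue field $\mathbf k$.
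\end{quote}

Fix such an isomorphism. We use the same letter for an element of $\Fb$ and a representative in ${}^*\Rb$. Estimates whose right side is nonzero in $\Fb$ do not depend on the representatives.

A derivation of $\mathbf k$ acts on $\Fb$ coefficient by coefficient. The result is a derivation $\partial$ of $\Fb$ with $\partial c\preceq c$ for all $c$. Consider those that annihilate the coordinates of $\bar\theta$ and all partial derivatives of $\R$ at $\bar\theta$, including order zero. Let $\fD$ be their $\Fb$-linear span. We write $|\partial|\preceq\omega$ if $\partial c\preceq\omega c$ for all $c\in\Fb$. Derivations act on vectors coordinatewise.

\begin{lemma}\label{lem:der}
\begin{enumerate}
\item Every $\partial\in\fD$ obeys the chain rule at every point: $\partial\R(\theta)=g\cdot\partial\theta$, $\partial g=H\partial\theta$ and $\partial H=T[\partial\theta]$.
\item Let $Y\subset\Fb$ be finite. Let $(c_i)$ be an uncountable family with $c_i\preceq1$ and $c_i-c_{i'}\asymp1$ for $i\ne i'$. Then there are an index $i$ and $\partial\in\fD$ with $|\partial|\preceq1$, $\partial Y=\{0\}$ and $\partial c_i\asymp1$.
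\end{enumerate}
\end{lemma}

\begin{proof}
1. The chain rule holds for the Taylor polynomials at $\bar\theta$, whose coefficients are annihilated by $\partial$. The remainder of order $n$ is $O(\|\theta-\bar\theta\|^n)$. Since $\theta-\bar\theta\prec1$ and $|\partial|\preceq\omega$ for some $\omega\in\Fb$, we may let $n\to\infty$.

2. Well-ordered subsets of $\Rb$ are countable. So the coefficients of the elements of $Y$, of $\bar\theta$ and of the derivatives of $\R$ at $\bar\theta$ generate a countable subfield $\mathbf k_0$. The constant terms of the $c_i$ are distinct, so one of them is transcendental over $\mathbf k_0$. In characteristic zero, there is a derivation of $\mathbf k$ that vanishes on $\mathbf k_0$ and equals $1$ on this element. Apply it coefficientwise.
\end{proof}

\subsection{Frames}

\begin{definition}
A \emph{frame} of rank $j$ at $\theta$ is a $j$-dimensional subspace $\fF\subset\fD$ on which $\partial\mapsto\partial\theta$ is injective. Let $E\subset\Fb^N$ be the image. For $v\in E$, let $\partial_v\in\fF$ be the element with $\partial_v\theta=v$. The \emph{drift} $V$ is the orthogonal projection of $g$ on $E$, and we put
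\[
W=g-V,\qquad P=V\cdot\partial_VV .
\]
A pair $(\zeta,\tau)$ of positive elements of $\Fb$ has \emph{energy} $\cE=\zeta^2\tau$ and \emph{acceleration} $a=\zeta/\tau$. It is a \emph{scale} of the frame if, for all unit vectors $v\in E$,
\begin{gather}
|\partial_V|\preceq\frac1\tau,\qquad\partial_VV\preceq a,\qquad\partial_VP\preceq a^2,\label{F1}\\
|\partial_v|\preceq\frac1{\zeta\tau},\qquad\partial_vV\preceq\frac1\tau,\qquad V\cdot\partial_vV\preceq a,\qquad\partial_vP\preceq\frac a\tau,\label{F2}\\
\|V\|^{5/3}+\cE^{5/4}\preceq a.\label{F3}
\end{gather}
\end{definition}

Informally, the drift changes by at most $\zeta$ during the time $\tau$. We have $\zeta^3=\cE a$, $\tau^3=\cE/a^2$ and $(\zeta\tau)^3=\cE^2/a$. Hence \emph{a scale remains a scale when its energy is decreased or its acceleration is increased.} Condition \eqref{F3} implies $\zeta^{5/3}\preceq a$. It therefore survives any change of $V$ by $O(\zeta)$, and we will not check it again.

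\begin{lemma}\label{lem:kappa}
For a frame of scale $(\zeta,\tau)$,
\[
Q-P\preceq\|Hg\|\|W\|+\|W\|^2/\tau,\qquad \kappa\preceq a+\|W\|/\tau+\|W\|^{1/2}.
\]
\end{lemma}

\begin{proof}
Applying $\frac12\partial_V$ to $\|g\|^2=\|V\|^2+\|W\|^2$ gives $Hg\cdot V=P+O(\|W\|^2/\tau)$. This proves the first bound.

Let $b$ be the right side of the second bound, and recall that $g,H,T\preceq1$. We have $HV=\partial_VV+\partial_VW\preceq b$, so $Hg=HV+HW\preceq b$. By the first bound, $\partial_VQ=\partial_VP+\partial_V(Q-P)\preceq b^2$. The chain rule gives $\partial_VQ=T[V,g,g]+2Hg\cdot HV$. Therefore $T[g,g,g]=T[V,g,g]+T[W,g,g]\preceq b^2$. Finally $\|g\|^{5/3}\preceq b$ by \eqref{F3}. We conclude with Lemma \ref{lem:basic}.
\end{proof}

Up to $\asymp$, we may take $\zeta$ and $\tau$ to be monomials $X^s$, which all elements of $\fD$ annihilate. We can then work \emph{in the units of the scale}. This means dividing positions by $\zeta\tau$, gradients by $\zeta$, values of $\R$ by $\zeta^2\tau$, times by $\tau$, and $P$ by $\zeta^2/\tau$. The identity $\partial\R=g\cdot\partial\theta$ is preserved, and all right sides in \eqref{F1}--\eqref{F2} become $1$.

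In these units, say that a pair $(\partial,s)\in\fD\times\Fb$ is \emph{adapted} to a triple $(\theta,U,P_0)$ if $|\partial|\preceq1$ and
\[
s,\qquad\partial\theta-sU,\qquad\partial U,\qquad\tfrac12\partial\|U\|^2-sP_0,\qquad\partial P_0
\]
are all $O(1)$. Conditions \eqref{F1}--\eqref{F2} say that $(\partial_V,1)$ and the pairs $(\partial_v,0)$ are adapted to $(\theta,V,P)$. Adapted pairs are stable under linear combinations with coefficients $O(1)$. Moreover, suppose that
\begin{equation}\label{change}
t,\quad\theta'-\theta-tU,\quad U'-U,\quad\tfrac12(\|U'\|^2-\|U\|^2)-tP_0,\quad P_0'-P_0\quad\text{are all }O(1).
\end{equation}
If $(\partial,s)$ is adapted to $(\theta,U,P_0)$, then $(\partial,s+\partial t)$ is adapted to $(\theta',U',P_0')$. To see this, apply $\partial$ to each quantity in \eqref{change}; the results are again $O(1)$.

\begin{lemma}\label{lem:rect}
Let $\fF\subset\fD$ have dimension $j$ and contain $\partial_0,\dots,\partial_j$. Assume that $(\partial_0,1),(\partial_1,0),\dots,(\partial_j,0)$ are adapted to $(\theta,U,P_0)$, and that the Gram matrix of $\partial_1\theta,\dots,\partial_j\theta$ is $I+o(1)$. Assume that, for some $\xi\preceq1$,
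\[
\partial_0\theta-U\preceq\xi,\qquad(g-U)\cdot\partial_i\theta\preceq\xi\quad(0\le i\le j).
\]
Then $\fF$ is a frame at $\theta$ satisfying \eqref{F1}--\eqref{F2}, with $V-U\preceq\xi$, $\|V\|^2-\|U\|^2\preceq\xi$ and $P-P_0\preceq1$.
\end{lemma}

\begin{proof}
The vectors $\partial_1\theta,\dots,\partial_j\theta$ are independent, so $\fF$ is a frame. The vector $V-\partial_0\theta\in E$ has inner product $O(\xi)$ with each of them. Hence it equals $\sum_{i\ge1}z_i\partial_i\theta$ with $z_i\preceq\xi$, and $V-U\preceq\xi$. Next,
\[
\|V\|^2-\|U\|^2=2(V-U)\cdot\partial_0\theta+O(\xi^2)=2(g-U)\cdot\partial_0\theta+O(\xi^2)\preceq\xi .
\]
Since $\partial_V=\partial_0+\sum z_i\partial_i$, the pair $(\partial_V,1)$ is adapted to $(\theta,U,P_0)$. So are the pairs $(\partial_v,0)$ for unit $v\in E$. By \eqref{change} with $t=0$, we may replace $U$ by $V$. This yields $P-P_0\preceq1$, and we may then replace $P_0$ by $P$.
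\end{proof}

Given a frame at $\theta$, a second point $\theta'$ and $t\in\Fb$, define the displacement and the objective relative to the drift:
\begin{equation}\label{uG}
u=\theta'-\theta-tV,\qquad G=\R(\theta')-\R(\theta)-V\cdot(\theta'-\theta)-\tfrac12t^2P .
\end{equation}
Primes will denote quantities at $\theta'$.

\begin{lemma}[Transport]\label{lem:transport}
Let $\fF$ be a frame of scale $(\zeta,\tau)$ at $\theta$. Suppose that $t\prec\tau$, $u\prec\zeta\tau$ and $G\prec\zeta^2\tau$. Then $\fF$ is a frame of the same scale at $\theta'$, and
\[
V'-V\prec\zeta,\qquad\|V'\|^2-\|V\|^2-2tP\prec\zeta^2,\qquad P'-P\preceq\zeta^2/\tau .
\]
\end{lemma}

\begin{proof}
Work in the units of the scale, and put $U=V+t\,\partial_VV$. Then $U=V+o(1)$ and $\|U\|^2=\|V\|^2+2tP+o(1)$.

Let $(\partial,s)$ be adapted to $(\theta,V,P)$ with $\partial\in\fF$, and let $s'=s+\partial t$. By \eqref{change}, $(\partial,s')$ is adapted to $(\theta',U,P)$. Differentiating $u$ gives
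\begin{equation}\label{du}
\partial\theta'-s'U=\partial\theta-sV+o(1).
\end{equation}
Differentiating $G$, and using $(g-V)\cdot\partial\theta=0$, gives
\begin{align*}
o(1)=\partial G&=(g'-V)\cdot\partial\theta'-\partial V\cdot(tV+u)-t(\partial t)P-\tfrac12t^2\partial P\\
&=(g'-V)\cdot\partial\theta'-ts'P+o(1).
\end{align*}
Also $(U-V)\cdot\partial\theta'=t\,\partial_VV\cdot(s'V+O(1))=ts'P+o(1)$. Hence
\begin{equation}\label{dG}
(g'-U)\cdot\partial\theta'\prec1 .
\end{equation}

Choose an orthonormal basis $(e_i)$ of $E$, and set
\[
\partial_0=\frac{\partial_V}{1+\partial_Vt},\qquad\partial_i=\partial_{e_i}-(\partial_{e_i}t)\,\partial_0 .
\]
The corresponding combinations of $(\partial_V,1)$ and $(\partial_{e_i},0)$ have $s'=1$ and $s'=0$, respectively. By \eqref{du}, $\partial_0\theta'=U+o(1)$ and $\partial_i\theta'=e_i+o(1)$. Together with \eqref{dG}, this allows us to apply Lemma \ref{lem:rect} at $\theta'$ with some $\xi\prec1$.
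\end{proof}

\begin{lemma}[Extension]\label{lem:ext}
Let $\fF$ be a frame of rank $j$ and scale $(\zeta,\hat\tau)$ at $\theta$, and let $\tau\prec\hat\tau$. Suppose that $t\preceq\tau$, $u\preceq\zeta\tau$ and $G\preceq\zeta^2\tau$. Suppose that some $\partial_*\in\fD$ with $|\partial_*|\preceq1$ annihilates $\theta,V,P$ and satisfies $\partial_*G\asymp\zeta^2\tau$.

Then there is a frame $\fF^+\supset\fF$ of rank $j+1$ at $\theta'$, with a scale $(\zeta^+,\tau^+)$ of energy $\zeta^2\tau$ and a drift $V^+$, such that $\zeta^+\succeq\zeta$ and $V^+-V\asymp\zeta^+$.
\end{lemma}

\begin{proof}
Transport $\fF$ to $\theta'$ at the scale $(\zeta,\hat\tau)$. Then work in the units of $(\zeta,\tau)$, which is also a scale. The pair $(\partial_*,0)$ is adapted to $(\theta,V,P)$. By \eqref{change}, $(\partial_*,s)$ is adapted to $(\theta',V',P')$, where $s=\partial_*t$. In particular $e:=\partial_*\theta'-sV'\preceq1$. Lemma \ref{lem:transport} gives
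\[
(g'-V)\cdot V'=(V'-V)\cdot V'=tP+o(1).
\]
Therefore
\[
1\asymp\partial_*G=(g'-V)\cdot(e+sV')-tsP=W'\cdot e+o(1).
\]
Split $e=e_\parallel+e_\perp$ along $E'$ and its orthogonal complement. Using the frame at $\theta'$, put $\partial^+=\partial_*-s\,\partial_{V'}-\partial_{e_\parallel}$. The pair $(\partial^+,0)$ is adapted to $(\theta',V',P')$, with $\partial^+\theta'=e_\perp$ and $W'\cdot e_\perp\asymp1$. So $\nu=\|e_\perp\|$ is nonzero, and $\nu\preceq1$.

The pair $(\zeta^+,\tau^+)=(1/\nu,\nu^2)$ has energy $1$ and acceleration $\nu^{-3}\succeq1$. It is thus a scale of $\fF$ at $\theta'$. Passing to its units multiplies positions by $1/\nu$, gradients by $\nu$ and $P'$ by $\nu^4$, up to factors $\asymp1$. The pair $(\partial^+,0)$ remains adapted. After multiplying $\partial^+$ by a factor $\asymp1$, the vector $\partial^+\theta'$ is a unit vector orthogonal to $E'$.

Lemma \ref{lem:rect} now applies to $\fF^+=\fF\oplus\Fb\partial^+$, with $U=V'$ and $\xi=1$. The vector $V^+-V'$ is the projection of $W'$ on the line of $e_\perp$, so its norm is $\asymp\zeta^+$. Finally, $V'-V\prec\zeta\preceq\zeta^+$.
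\end{proof}

\subsection{Descent inequality in a moving frame}

Let $\pi$ be a path that starts at a point $\theta$ carrying a frame, and let $\pi_i$ consist of its first $i$ steps. Put $t_i=t(\pi_i)$. Let $u_i$ and $G_i$ be the quantities \eqref{uG} for the endpoint of $\pi_i$ and $t=-t_i$.

\begin{lemma}\label{lem:descent}
Let the frame have scale $(\zeta,\tau)$. Suppose that $\zeta^2t(\pi)$, $\cA_V(\pi)$ and $\cD(\pi)$ are all $O(Z)$, where $Z\in\Fb$ is positive and $Z\prec\zeta^2\tau$. Then $\fF$ is a frame of the same scale at every vertex of $\pi$, with drift $V+o(\zeta)$. Moreover,
\[
u_i\preceq Z/\zeta,\qquad G_i=-\cA_V(\pi_i)+o(Z)+O\big(\sqrt{Z\,\cD(\pi)}\big).
\]
\end{lemma}

\begin{proof}
Put $w_i=g_i-V$ and $\omega_i=\zeta+\|w_i\|$. Then $u_i=-\sum_{k<i}\eta_kw_k\preceq Z/\zeta$ by the Cauchy--Schwarz inequality, and $t_i\prec\tau$.

Fix $Z'$ with $Z\prec Z'\prec\zeta^2\tau$. At any index with $|G_i|\le Z'$, Lemma \ref{lem:transport} applies. Writing $V_i$ for the drift there, we get
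\[
\|g_i\|^2=\|V_i\|^2+\|g_i-V_i\|^2=\|V\|^2-2t_iP+\|w_i\|^2+o(\omega_i^2).
\]
Equivalently, $g_i\cdot w_i=\|w_i\|^2-t_iP+o(\omega_i^2)$. Lemmas \ref{lem:kappa} and \ref{lem:transport} also give $Q_i-P\preceq\kappa_i\omega_i+\omega_i^2/\tau$. By \eqref{taylor} and $\eta_i\prec\tau$,
\begin{align*}
G_{i+1}-G_i&=-\eta_i\,g_i\cdot w_i-\eta_it_iP+\tfrac12\eta_i^2(Q_i-P)+O(\kappa_i^2\eta_i^3)\\
&=-\eta_i\|w_i\|^2+o(\eta_i\omega_i^2)+O(\eta_i^2\kappa_i\omega_i+\kappa_i^2\eta_i^3).
\end{align*}
We have $\sum\eta_i\omega_i^2\preceq Z$ and $\sum\eta_i^2\kappa_i\omega_i\preceq\sqrt{Z\,\cD(\pi)}$. Summing proves the formula for $G_i$ up to and including the first index with $|G_i|>Z'$, if there is one. But the formula gives $G_i\preceq Z\prec Z'$. So there is no such index.
\end{proof}

\subsection{Progress of a sweep}\label{sub:sweep}

\begin{lemma}\label{lem:main}
Let $\pi$ be a complete call $\Sweep(j,B)$ within $\Pi$. Suppose that its first point carries a frame $\fF$ of rank $j$, with drift $V$ and a scale of energy $\cE\succ B$ and acceleration $a$. If $\kappa>n_ja$ at every vertex of $\pi$, then $\cA_V(\pi)>B$.
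\end{lemma}

\begin{proof}
We use descending induction on $j$. For each $j$ we use induction on the number of divisions by $K$ needed to bring $B$ to at most $\epsilon^9$. This number is at most $d$.

If $j=N$, then $W=0$, and Lemma \ref{lem:kappa} gives $\kappa\preceq a$. The hypothesis cannot hold.

If $j<N$ and $B\le\epsilon^9$, the call is a single step. As $\|g\|\ge\epsilon$, its size is $\eta=(B/(\gamma_j\kappa^2))^{1/3}$. Since $\kappa\succ a$, Lemma \ref{lem:kappa} gives $\|W\|\succeq\min(\kappa\tau,\kappa^2)$. Using $a^4\tau^6=\cE^2$, $\kappa\ge\epsilon^{5/3}$ and $\gamma_j\le n_j\le1/\epsilon$, we find
\[
(\eta\|W\|^2)^3\succeq\frac B{\gamma_j}\min\big(n_j^4\cE^2,\ \epsilon^{50/3}\big)\succ B^3 .
\]

Now let $j<N$ and $B>\epsilon^9$, and suppose that $\cA_V(\pi)\le B$. We derive a contradiction in five parts.

\smallskip\noindent\emph{Part 1: every cycle makes some progress.}
The call has at most $n_j$ steps, and $\kappa>n_ja$. H\"older's inequality and Lemma \ref{lem:basic} give
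\begin{equation}\label{time}
a^2t(\pi)^3\le\cD(\pi)\le B/K^6 .
\end{equation}
Let $(\zeta_1,\tau_1)$ be the scale with acceleration $a$ and energy $\cE_1=\min(\cE,KB)\succ B$. Then
\begin{equation}\label{zeta1}
\zeta_1^2t(\pi)=(\cE_1^2a^2t(\pi)^3)^{1/3}\le BK^{-4/3}.
\end{equation}
Apply Lemma \ref{lem:descent} with $Z=B$. At every vertex of $\pi$, $\fF$ is a frame of this scale, with drift $V'=V+o(\zeta_1)$. By \eqref{zeta1}, for any of these drifts and any path $\pi'\subset\pi$,
\begin{equation}\label{compare}
\cA_{V'}(\pi')^{1/2}-\cA_V(\pi')^{1/2}\prec(B/K)^{1/2}.
\end{equation}
Let $z_i$ be the point reached after $i$ cycles, and let $r_i$ be the action $\cA_V$ of these cycles. Each cycle begins with a complete call $\Sweep(j,B/K)$. The induction hypothesis and \eqref{compare} give
\[
r_{i+1}-r_i\ge\frac B{2K},\qquad r_0=0,\qquad r_M\le B .
\]

\smallskip\noindent\emph{Part 2: many short cycles at separated levels.}
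Let $\beta=1/(4d)$. Choose $0\le p<q\le M$ maximizing $(q-p)/(r_q-r_p)^\beta$, and put $A=r_q-r_p$. Then $B/(2K)\le A\le B$. Comparison with the pair $(0,M)$ gives
\[
q-p\ge M(2K)^{-\beta}\succ1 .
\]
Let $h=\lceil\log(1/\epsilon)\rceil$ and $b=\lfloor(q-p)/(2h)\rfloor\succ1$. Take $2h$ consecutive blocks of $b$ indices in $\{p,\dots,q-1\}$. In every second block, select an index that minimizes $r_{i+1}-r_i$. The selected indices form an infinite internal set $I$, which is therefore uncountable. For $i<i'$ in $I$, the maximality of $(p,q)$ gives $r_{i'}-r_i\ge A\,(b/(q-p))^{1/\beta}$. Thus, for distinct $i,i'\in I$,
\begin{equation}\label{sep}
r_{i+1}-r_i\le A/b\prec A,\qquad r_{i'}-r_i\asymp A .
\end{equation}

\smallskip\noindent\emph{Part 3: one more direction.}
Let $\tau_2$ be the duration of the path from $z_p$ to $z_q$, and put $\zeta_2=(A/\tau_2)^{1/2}$. By \eqref{zeta1}, $\zeta_2\succeq\zeta_1$. The pair $(\zeta_2,\tau_2)$ has energy $A\prec\cE_1$. By \eqref{time}, its acceleration is $(A/\tau_2^3)^{1/2}\succ a$. Hence $(\zeta_2,\hat\tau)$ is a scale of $\fF$ at $z_p$ for some $\hat\tau\succ\tau_2$.

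Apply Lemma \ref{lem:descent} to this path and this scale, with $Z=A$. Since $\cD(\pi)\prec A$, it gives, together with \eqref{compare},
\[
u(z_i)\preceq\zeta_2\tau_2,\qquad G(z_i)=-(r_i-r_p)+o(A)\qquad(p\le i\le q).
\]
By \eqref{sep}, Lemma \ref{lem:der} applies to the family $(G(z_i)/A)_{i\in I}$. We obtain $i\in I$ and a derivation $\partial_*$ with $|\partial_*|\preceq1$ and $\partial_*G(z_i)\asymp A$. We can require it to annihilate $A$, the point $z_p$, and the drift and the number $P$ at $z_p$.

Lemma \ref{lem:ext} provides a frame $\fF^+\supset\fF$ of rank $j+1$ at $z_i$. It has a scale $(\zeta_3,\tau_3)$ of energy $A$, with $\zeta_3\succeq\zeta_2\succeq\zeta_1$. Its drift satisfies $V^+-V\asymp\zeta_3$. Let $a_3=\zeta_3/\tau_3$.

\smallskip\noindent\emph{Part 4: the new frame persists during a cycle.}
Choose $Z$ with $r_{i+1}-r_i\prec Z\prec A$. Let $\pi'$ be the cycle starting at $z_i$, cut off at duration $Z/\zeta_3^2$ if it lasts longer. Then $\cA_{V^+}(\pi')\preceq Z$ and $\cD(\pi')\preceq Z$. By Lemma \ref{lem:descent}, $\fF^+$ is a frame of scale $(\zeta_3,\tau_3)$ along $\pi'$, with drifts $V^++o(\zeta_3)$.

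At an iterate of $\pi'$, let $V'$ and $V''$ be the drifts of $\fF$ and $\fF^+$. They are the projections of $g$ on nested subspaces, so
\[
\|g\|\ge\|g-V'\|\ge\|V''-V'\|\asymp\zeta_3 .
\]
Since $V'-V\prec\zeta_3$, it follows that
\begin{equation}\label{steep}
\|g\|\succeq\zeta_3,\qquad\|g-V\|\succeq\zeta_3 .
\end{equation}
Hence $\zeta_3^2t(\pi')\preceq r_{i+1}-r_i\prec Z$. So no cut took place, and these facts hold on the whole cycle.

\smallskip\noindent\emph{Part 5: this cycle makes too much progress.}
Write $n=n_{j+1}$ and $B'=KB/n^2$. Then $A\succeq B'n^2/K^2\succ B'$. Let $\bar\kappa$ be the smallest element of $\cT$ that is at least $na_3$, or the largest element of $\cT$ if there is none. On $\Pi$, $\kappa$ lies between $\epsilon^{5/3}$ and a real constant. Therefore $\kappa>\bar\kappa$ implies $\kappa>na_3$, and $\kappa\le\bar\kappa$ implies $\kappa\le2na_3$. Consider a round of our cycle with this threshold.
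\begin{itemize}
\item Suppose that $\kappa>\bar\kappa$ at every vertex of the inner call. Then this call is complete. By the induction hypothesis for $j+1$, its action relative to the drift $V''$ of $\fF^+$ at its first point exceeds $B'$. By \eqref{steep}, $g-V''\preceq g-V$ along the call. So the round has $\cA_V\succeq B'$.
\item Otherwise, the last step of the round starts at a point with $\kappa\le2na_3$. Its tolerance is $B'/\gamma_{j+1}\ge B'/n$. By \eqref{steep} and $\zeta_3^3/a_3=A$, its action satisfies
\[
\eta\|g-V\|^2\succeq\min\Big\{\Big(\frac{B'A^2}{n^3}\Big)^{1/3},\ \frac A{Kn}\Big\}
\succeq B'\min\Big\{\Big(\frac n{K^4}\Big)^{1/3},\ \frac n{K^3}\Big\}\ge B'.
\]
\end{itemize}
There are $n^2$ such rounds. Hence $\cA_V(\pi)\succeq n^2B'=KB\succ B$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
The zero space is a frame of rank $0$ at $\bar\theta$, with drift $0$. It has the scale with $a=\mu^{5/3}/(2n_0)$ and $\cE=a^{4/5}\succ B_0$. On $\Pi$ we have $\kappa\ge\mu^{5/3}>n_0a$. Lemma \ref{lem:main} gives $\cA_0(\Pi)>B_0$, which contradicts \eqref{contra}.
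\end{proof}

\subsection{Complexity result}

We return to real numbers and to the usual meaning of $o(\cdot)$. Define the set of nearly critical values
\[
\Sigma_\mu=\{\R(\theta):\theta\in\cS,\ \|\nR(\theta)\|\le\mu\}.
\]

\begin{lemma}\label{lem:count}
Let $b,c\ge0$. Suppose that, for all $\mu\in(0,1]$, the set $\Sigma_\mu$ is covered by $C\mu^{-b}$ intervals of length $C\mu^c$. Then Algorithm \ref{algo} stops after at most $\epsilon^{-b-(4/3-c)_+-o(1)}$ evaluations of $\R$ and $\nR$.
\end{lemma}

\begin{proof}
Fix $\delta$ as in Proposition \ref{prop} and a power of two $K\in[\epsilon^{-\delta},2\epsilon^{-\delta}]$. Put $\sigma=\lambda/(Kn_0)$. Consider the calls $\Sweep(0,1)$ with this $K$ that are completed before the run stops. They traverse intervals of values of $\R$ with disjoint interiors.

By Proposition \ref{prop} and \eqref{armijo}, at most $\Delta/\sigma$ of them have $\min\|g\|>1$. Suppose that $\min\|g\|\in(\mu/2,\mu]$, where $\mu=2^{-i}\in(\epsilon,1]$. Then the interval meets $\Sigma_\mu$ and has length at least $\sigma(\mu/2)^{4/3}$. There are $\mathcal O(\mu^{-b}(1+\mu^{c-4/3}/\sigma))$ such calls.

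Each call has at most $n_0$ steps. Summing over $i$, we see that the run has stopped by the end of the first phase $m$ with
\[
2^m\ge C'Kn_0^2\,\epsilon^{-b-(4/3-c)_+}\log(1/\epsilon).
\]
The total number of steps is then $\mathcal O(m2^m)$, and each uses a bounded number of evaluations. Finally, $n_0$ is a fixed power of $K$, and $\delta$ can be taken arbitrarily small.
\end{proof}

\begin{theorem}\label{th:smooth}
Let $\R$ be $C^\infty$ and radially unbounded, and let $\theta_0\in\Rb^N$. Algorithm \ref{algo} finds a point with $\|\nR\|\le\epsilon$ in at most $\epsilon^{-1/3-o(1)}$ function and gradient evaluations. For small $\epsilon$, its iterates form a regular Armijo sequence.
\end{theorem}

\begin{proof}
For a $C^\infty$ function on a ball, Yomdin's quantitative Sard theorem \cite{yomdin} shows that, for every $b>0$, the set $\Sigma_\mu$ is covered by $C_b\mu^{-b}$ intervals of length $\mu$. Apply Lemma \ref{lem:count} with $c=1$ and $b$ arbitrarily small. Regularity was proved in Lemma \ref{lem:basic}.
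\end{proof}

\section{Armijo for analytic functions}\label{sec:analytic}

\subsection{Steps in a curved valley}

Curved valleys are a classical obstacle to piecewise linear descent; see Jarre \cite{jarre}. We use the polynomials
\[
\R_p(x,y)=(y-x^2)^2+x^p,\qquad p\ge6\text{ even}.
\]
For $p=4$ this is, up to a coefficient, the motivating example of \cite{ddj}. With $u=y-x^2$, we have
\begin{equation}\label{gradp}
\partial_y\R_p=2u,\qquad\partial_x\R_p+2x\,\partial_y\R_p=px^{p-1}.
\end{equation}
So the origin is the only critical point, and \eqref{loj} holds with $\rho=1-1/p$.

\begin{lemma}\label{lem:valley}
There are $x_*\in(0,1)$ and $C$, depending only on $p$ and $\lambda$, with the following property. If $0<x\le x_*$ and $u^2\le x^p$, then any step of a regular Armijo sequence for $\R_p$ leads to a point with
\[
|x_+-x|\le\min\{x/2,\ Cx^{(p-1)/3}\},\qquad u_+^2\le x_+^p .
\]
\end{lemma}

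\begin{proof}
Let $h=|x_+-x|$ and $\sigma=x^{p-1}$. Let $u_m$ be the value of $u$ at the midpoint of the step. Along the step $u$ is a quadratic polynomial, and
\begin{equation}\label{second}
u-2u_m+u_+=-h^2/2 .
\end{equation}
The three values of $u$ have squares at most $2x^p$. Thus $h\le4x^{p/4}\le x/2$ if $x_*$ is small. Consequently the term $x^p$ changes by at most $C_1\sigma h$ along the step, where $C_1$ depends only on $p$. We also have $\eta\|g\|^2\ge\eta|\partial_x\R_p||\partial_y\R_p|=2h|u|$. The midpoint condition and \eqref{armijo} therefore give
\begin{equation}\label{two}
u_m^2\le u^2+C_1\sigma h,\qquad u_+^2\le u^2+C_1\sigma h-2\lambda h|u| .
\end{equation}

Suppose first that $\lambda|u|\ge C_1\sigma$. Then $0\le u_+^2\le u^2-\lambda h|u|$. It follows that $h\le|u|/\lambda\le\sigma^{1/3}/\lambda$, and that $u_+^2\le x^p-C_1\sigma h\le x_+^p$.

Suppose now that $\lambda|u|<C_1\sigma$. Then \eqref{second} and \eqref{two} give $h^4\le C_2(\sigma^2+\sigma h)$, so $h\le C\sigma^{1/3}$. Hence $u_+^2\le C_3\sigma^{4/3}$. Since $4(p-1)/3>p$, this is at most $(x/2)^p\le x_+^p$ if $x_*$ is small.
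\end{proof}

\subsection{Results}

\begin{theorem}\label{th:upper}
Let $\R$ be analytic and radially unbounded, and let $\rho$ be as in \eqref{loj}. Algorithm \ref{algo} finds a point with $\|\nR\|\le\epsilon$ in at most
\[
\epsilon^{-(4/3-1/\rho)_+-o(1)}
\]
function and gradient evaluations. This number is always $o(\epsilon^{-1/3})$. If $\rho\le3/4$, it grows more slowly than every positive power of $1/\epsilon$.
\end{theorem}

\begin{proof}
By \eqref{loj}, $\Sigma_\mu$ is covered by intervals of length $2(\mu/c)^{1/\rho}$ centred at the finitely many critical values. Apply Lemma \ref{lem:count}, and note that $1/\rho>1$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $p\ge6$ be even, $\rho=1-1/p$ and $\lambda\in(0,1)$. There is a non-empty open set of initial points with the following property. For small $\epsilon$, every regular Armijo sequence for $\R_p$ needs at least $c\,\epsilon^{-(4/3-1/\rho)}$ iterations to reach $\|\nabla\R_p\|\le\epsilon$, where $c=c(p,\lambda)>0$.
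\end{theorem}

\begin{proof}
Take $0<x_0<x_*/2$ and $u_0^2<x_0^p$. The values decrease, so $x_n^p\le2x_0^p$ and $x_n\le x_*$. By induction, Lemma \ref{lem:valley} applies at every iteration.

Let $q=(p-4)/3$. We have $|x_{n+1}-x_n|\le Cx_n^{1+q}$ and $x_{n+1}\ge x_n/2$. The mean value theorem gives $x_{n+1}^{-q}\le x_n^{-q}+C'$.

If $\|\nabla\R_p(\theta_n)\|\le\epsilon$, then $px_n^{p-1}\le3\epsilon$ by \eqref{gradp}. Hence
\[
C'n\ge\epsilon^{-q/(p-1)}-x_0^{-q},
\]
and $q/(p-1)=4/3-1/\rho$.
\end{proof}

\begin{corollary}
Consider the exponents $e$ for which some rule producing regular Armijo sequences has complexity $\mathcal O(\epsilon^{-e})$ on every radially unbounded analytic function, from every initial point. The smallest such exponent is $1/3$.
\end{corollary}

\begin{proof}
Use Theorem \ref{th:upper} with Lemma \ref{lem:basic}, and let $p\to\infty$ in Theorem \ref{th:lower}.
\end{proof}

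\begin{remark}
The threshold $\rho=3/4$ is the exponent of fourth-order growth. In that range our bound $\epsilon^{-o(1)}$ is less precise than the bound $\log^2(1/\epsilon)$ of \cite{ddj}. On the other hand, it is global, it holds for a monotone method, and it needs neither a rank condition nor the optimal value. Theorem \ref{th:lower} shows that regular Armijo sequences cannot converge nearly linearly under sixth-order growth in general.
\end{remark}

\begin{remark}
The results have three limitations. First, the proof of Proposition \ref{prop} does not say how small $\epsilon$ must be, and the schedule grows very quickly with $N$. The algorithm establishes an exponent and is not proposed as a practical optimizer. Second, the lower bound concerns gradient steps, not all first-order methods. Third, it uses the midpoint condition to exclude a step that passes over the side of the valley and lands back on its floor. We prove no lower bound for sequences that make such jumps.
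\end{remark}

\section{Conclusion}

We have determined how much the choice of time steps can gain within regular Armijo sequences.
\begin{itemize}
\item One tuning-free schedule of trial steps gives GD the complexity $\epsilon^{-1/3-o(1)}$ on every radially unbounded $C^\infty$ function. On analytic functions it gives $\epsilon^{-(4/3-1/\rho)_+-o(1)}$. In particular, the rate $\epsilon^{-1}$ is not optimal for a fixed analytic function.
\item Curved valleys in the plane attain these exponents for $\rho=1-1/p$ with $p\ge6$ even. The exact worst-case exponent is therefore $1/3$.
\end{itemize}
It remains open to make the factor $\epsilon^{-o(1)}$ explicit, and to find the exponent when the midpoint condition is dropped.

\end{document}
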